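# A Bernstein–von Mises Theorem for Lévy Adaptive B-spline Regression with a Finite Lévy Measure and Repulsive Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lévy adaptive B-spline (LABS) model writes a regression function as a finite random sum of B-splines with free knots. Sparse priors on a fixed basis can give invalid credible intervals, because they set small coefficients to zero. We show that free knots can remove this defect.

We consider an equally spaced design, Gaussian errors of unknown variance, and a LABS prior with fixed hyperparameters whose degrees include 0, 1 and 2. The knots range beyond the design interval, and the knots of each B-spline of degree at least two repel one another. Suppose that the true function is piecewise $C^s$ with $s>2$ and is nowhere polynomial in a quantitative sense. We prove that the centred and scaled posterior of the cumulative regression function converges to Brownian motion. Credible bands for that function, and credible intervals for weighted averages, therefore have asymptotically exact coverage. For a real-analytic truth, the convergence holds if and only if the truth is not a polynomial of degree at most the largest degree in the model. The proof rests on a quantitative theorem of Sard type for polynomials that are tangent to a rough curve at many points.

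Key words: Bernstein–von Mises Theorem; Compound Poisson Prior; Credible Set; Free Knots; Overcomplete System.

## 1 Introduction

Consider the regression model

$$Y_i=\eta(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\dots,n,\tag{1}$$

where $\eta$ may have jumps and sharp peaks. For such functions Park, Oh and Lee (2021) proposed the LABS model. It is a Lévy adaptive regression kernel model (Wolpert, Clyde and Tu, 2011) with a finite Lévy measure and B-spline kernels of several degrees. They described the regularity and support of the prior. Oh, Park and Lee (2026) obtained nearly minimax contraction rates in Besov spaces.

A contraction rate does not show that a 95% credible interval covers the truth 95% of the time, and sparsity gives a reason for doubt. Under a spike-and-slab prior on a fixed basis, a coefficient of size $n^{-1/2}$ is typically set to zero, so its credible interval misses the truth. Valid coverage is usually derived from a Bernstein–von Mises (BvM) theorem, and there have been three main approaches.

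The first uses a series prior with a density on every coefficient (Castillo and Nickl, 2013, 2014). Agapiou and Castillo (2024) made this approach adaptive by using heavy tails. The second keeps sparsity at high frequencies and forces a growing number of low frequencies into the model (Ray, 2017; Castillo and Ročková, 2021). Ray showed that without this device the multiscale BvM theorem can fail, even for self-similar functions. The third conditions on a random linear space and checks that this space approximates the functional well (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015; Ročková, 2020). Limit theorems for compound Poisson priors are also known in a nonregular boundary model (Reiß and Schmidt-Hieber, 2020).

These arguments do not cover LABS. Its prior forces no function into the model. Moreover, $J$ B-splines of degree $j$ have $(j+2)J$ knots but span at most $J$ dimensions, and we have no control over how the posterior groups the knots into B-splines. Our contributions are as follows.

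1. We prove a functional BvM theorem for a LABS prior with a finite Lévy measure and repulsive knots, specified in Section 2.2. The prior does not depend on $n$. The truth is piecewise $C^s$, $s>2$, and quantitatively nowhere polynomial. It may have finitely many jumps and peaks, and it need not be self-similar.
2. We show that the theorem fails at polynomials of degree at most the largest degree in the model. This gives an exact criterion among real-analytic functions.
3. We prove the geometric fact behind the first result. Suppose that the knots of a family of B-splines of degree at least two are dense, and that each B-spline has well separated knots. Then small changes of their coefficients and knots can imitate any perturbation of bounded variation, however the knots are grouped.

Section 2 specifies the model, Section 3 states the theorems, and Section 4 discusses their limits. The proofs are in Appendix A.

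## 2 Lévy adaptive B-spline regression

We write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The norm $\|f\|_2$ is that of $L_2[0,1]$, and $\|f\|_{BV}$ is the supremum norm plus the total variation on $[0,1]$.

### 2.1 B-spline Basis

Let $\mathcal X=[-1,2]$. A knot vector of degree $j$ is $\boldsymbol\xi=(\xi_1,\dots,\xi_{j+2})$ with $-1<\xi_1<\dots<\xi_{j+2}<2$. Let $\operatorname{gap}(\boldsymbol\xi)$ be the smallest spacing in the sequence $-1,\xi_1,\dots,\xi_{j+2},2$. The B-spline of degree 0 is the indicator of $[\xi_1,\xi_2)$, and for $j\ge1$,

$$B_j(x;\boldsymbol\xi)=(\xi_{j+2}-\xi_1)\sum_{i=1}^{j+2}\frac{(\xi_i-x)_+^j}{\prod_{l\ne i}(\xi_i-\xi_l)}.\tag{2}$$

For $j\ge2$, the *tangent functions* of $\boldsymbol\xi$ are $B_j(\cdot;\boldsymbol\xi)$ and its derivatives $\partial_iB_j(\cdot;\boldsymbol\xi)$ with respect to the knots. By (2), they are bounded and Lipschitz in $x$, and they are Lipschitz in $\boldsymbol\xi$ for the norm $\|\cdot\|_{BV}$. On $\{\operatorname{gap}\ge\delta\}$ all the constants are at most $C\delta^{-C}$.

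If $W$ is continuous and $F^{(j)}=W$, the Peano formula for the divided difference $[\boldsymbol\xi]F$ reads (Schumaker, 2007, Chapter 4)

$$\int B_j(x;\boldsymbol\xi)\,dW(x)=j!\,(\xi_{j+2}-\xi_1)\,[\boldsymbol\xi]F.\tag{3}$$

### 2.2 Model Specification

Let $S\supset\{0,1,2\}$ be a finite set of degrees, and put $k=\max S$. The prior $\Pi$ is

$$\begin{gathered}
\eta(x)=\beta_0+\sum_{j\in S}\sum_{l=1}^{J_j}\beta_{j,l}B_j(x;\boldsymbol\xi_{j,l}),\\
J_j\mid M_j\sim\mathrm{Poi}(M_j),\qquad M_j\sim\mathrm{Ga}(a_j,b_j),\\
\beta_{j,l}\overset{iid}\sim\mathcal N(0,\phi_j^2),\qquad \boldsymbol\xi_{j,l}\overset{iid}\sim q_j\propto e^{-V_j},\qquad \sigma^2\sim\mathrm{IG}(r/2,rR/2).
\end{gathered}\tag{4}$$

The intercept $\beta_0$ and all hyperparameters are fixed constants. We call a pair $(\beta_{j,l},\boldsymbol\xi_{j,l})$ an *atom*. We take $V_0=V_1=0$, so the knots of degrees 0 and 1 are uniform. For $j\ge2$ we assume the following.

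**(R)** The function $V_j$ is finite and nonnegative, and $(1+V_j)^{-1/4}$ is Lipschitz. For every $p>0$ there is a constant $C_p$ with $\operatorname{gap}^{-p}\le C_p(1+V_j)$.

An example is $V_j=(e^{\delta_0/\operatorname{gap}}-e)_+$ for any fixed $\delta_0>0$. Its density is constant wherever all spacings exceed $\delta_0$. Jumps and peaks can still be fitted by arbitrarily short B-splines of degrees 0 and 1.

Model (4) differs from that of Park, Oh and Lee (2021) in three respects. They use uniform knots for all degrees, confine the knots to the design interval, and choose $\beta_0$ and $\phi_j$ from the data. Oh, Park and Lee (2026) also enlarge the knot interval, and they impose a much weaker spacing constraint.

## 3 Limiting shape of the LABS posterior

Let $P_0$ be the law of (1) under the true parameters $(\eta_0,\sigma_0)$. We first define the class of true functions and the limit property.

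**Definition 1.** A function $\eta_0$ belongs to $\mathcal F_k$ if finitely many points cut $[0,1]$ into open intervals on which the following hold, for some $s\in(2,3]$, $\kappa\ge1$ and $c>0$.

(a) The second derivative $\eta_0''$ exists and is Hölder continuous of order $s-2$.

(b) For every subinterval $I$ and every polynomial $P$ of degree at most $k$, we have $\sup_I|\eta_0-P|\ge c|I|^\kappa$.

The exponent $\kappa$ can be arbitrarily large, so (b) is much weaker than self-similarity.

For example, suppose that each piece of $\eta_0$ is analytic on its closed interval and is not a polynomial of degree at most $k$. Then $\eta_0\in\mathcal F_k$, because $\eta_0^{(k+1)}$ has finitely many zeros, each of finite order. This covers Bumps, Heavisine and the three modified test functions of Park, Oh and Lee (2021). It does not cover Blocks or Doppler.

Let $H_\eta$ be the piecewise linear function with $H_\eta(i/n)=n^{-1}\sum_{l\le i}\eta(x_l)$ for $i=0,\dots,n$. Define $H_Y$ from the data in the same way.

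**Definition 2.** The *BvM property* holds at $\eta_0$ if the bounded Lipschitz distance on $C[0,1]$ between the posterior law of $\sqrt n(H_\eta-H_Y)/\sigma_0$ and the law of standard Brownian motion tends to zero in $P_0$-probability.

**Theorem 1.** *Under the prior (4) with condition (R), the BvM property holds at every $\eta_0\in\mathcal F_k$. Consequently, for such $\eta_0$ and $\alpha\in(0,1)$, the following hold.*

*(i) Let $\gamma$ have bounded variation and $\|\gamma\|_2>0$. The equal-tailed $1-\alpha$ credible interval for $n^{-1}\sum_i\gamma(x_i)\eta(x_i)$ has coverage tending to $1-\alpha$. Its endpoints are*

$$n^{-1}\sum_i\gamma(x_i)Y_i\pm z_{1-\alpha/2}\,\sigma_0\|\gamma\|_2\,n^{-1/2}+o_{P_0}(n^{-1/2}).$$

*(ii) Let $\widehat H$ be the pointwise posterior median of $H_\eta$, and let $R_n$ be the posterior $1-\alpha$ quantile of $\|H_\eta-\widehat H\|_\infty$. Then $R_n=O_{P_0}(n^{-1/2})$ and $P_0(\|H_{\eta_0}-\widehat H\|_\infty\le R_n)\to1-\alpha$.*

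For instance, (i) applies to the contrast between the means of $\eta$ over two fixed windows on either side of a policy cutoff. The next theorem shows that condition (b) cannot simply be dropped.

**Theorem 2.** *Under the prior (4) with condition (R), the BvM property fails at every polynomial of degree at most $k$. Hence, if $\eta_0$ is real-analytic on $[0,1]$, the property holds if and only if $\eta_0$ is not such a polynomial.*

The last theorem is deterministic and is the main step in the proof of Theorem 1. Let $\mathcal H$ be the set of functions $W$ on $\mathcal X$ that vanish on $[-1,0]$, are constant on $[1,2]$, and satisfy $|W(x)-W(y)|\le|x-y|^{1/2}$.

**Theorem 3.** *For each $k\ge2$ there is $c_0>0$ with the following property. Let $h=h_n\to0$, and let $\delta=\delta_n\in(0,1)$ satisfy $\log\delta/\log h\to0$. Let $\Xi$ be any family of knot vectors of degrees in $\{2,\dots,k\}$ with gaps at least $\delta$, such that every point of $[0,1]$ is within $h$ of a knot. If $W\in\mathcal H$ satisfies*

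$$\Big|\int v\,dW\Big|\le h\quad\text{for every tangent function } v\text{ of every }\boldsymbol\xi\in\Xi,$$

*then $\|W\|_\infty\le h^{c_0}$ for all large $n$, uniformly in $\Xi$ and $W$.*

In the application, $W$ is the normalized cumulative residual. The hypothesis says that, for each $\boldsymbol\xi$ of degree $j$, one polynomial of degree at most $j$ is nearly tangent to the $j$-fold integral of $W$ at all $j+2$ knots. The link between stationary knots and double zeros is classical in free-knot approximation (Braess, 1986). What has to be shown is that such polynomials are too few to touch a nonpolynomial curve everywhere. Our covering argument is in the spirit of the quantitative Sard theorem of Yomdin (1983).

## 4 Conclusions

A sparse prior with a finite Lévy measure can give efficient and correctly calibrated inference on averages of a regression function. A nowhere polynomial truth forces the posterior to place knots everywhere. Those knots then absorb a perturbation of size $n^{-1/2}$ without the birth of a new atom.

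The results concern averages and the cumulative function, and they do not give pointwise bands for $\eta$. The proof uses (R) to exclude very short B-splines of degree at least two. Whether Theorem 1 holds with uniform knots for all degrees, or for $s\le2$, remains open.

## Appendix A. Proof of Theorems 1–3

We prove Theorem 3 first. Throughout, $n$ is large, and generic constants may change from line to line.

### A.1 Proof of Theorem 3

In this subsection $A\preceq B$ means $A\le h^{-o(1)}B$. Every threshold below is a fixed positive power of $h$, so any positive power of a threshold absorbs the hidden factors.

For a degree $j\in\{2,\dots,k\}$, let $F$ be the $j$-fold integral of $W$ from 0. On polynomials of degree at most $j$ we use the norm $\|P\|=\max_{m\le j}\sup_{\mathcal X}|P^{(m)}|$.

**Step 1: tangent polynomials.** Let $\boldsymbol\xi\in\Xi$ have degree $j$, and let $P^+$ be the polynomial of degree at most $j+1$ that interpolates $F$ at the knots. Its coefficient of $x^{j+1}$ is $[\boldsymbol\xi]F$, and

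$$\partial_i[\boldsymbol\xi]F=\frac{(F-P^+)'(\xi_i)}{\prod_{l\neq i}(\xi_i-\xi_l)}.$$

By (3) and the hypothesis, both quantities are $\preceq h$ in absolute value. Dropping the top term of $P^+$ gives a polynomial $P$ of degree at most $j$ with $\|P\|\preceq1$. The function $G=F-P$ satisfies

$$|G(\xi_i)|+|G'(\xi_i)|\preceq h,\qquad i=1,\dots,j+2.\tag{5}$$

The functions $G,\dots,G^{(j)}$ are bounded and Hölder of order $1/2$, with constants $\preceq1$. Let $\mathcal P_j$ be the set of polynomials obtained in this way.

**Step 2: a covering bound.** We claim that there is $c_1\in(0,1)$, depending only on $k$, for which the following holds.

> (C) If $\rho=h^p$ with fixed $p\in(0,1/2]$, then $\mathcal P_j$ is covered by balls centred in $\mathcal P_j$ whose radii are at least $\rho$ and sum to at most $\rho^{c_1}$.

Put $L=3k+7$ and $q=k(k+2)$. For a given $\boldsymbol\xi$ there are fewer than $q$ numbers $|G^{(m)}(\xi_i)|$ with $2\le m\le j$. So one of the disjoint intervals $(t^L,t]$, where $t=\rho^{L^{-l}}$ and $l=1,\dots,q$, contains none of them. Fix such a $t$ for each $\boldsymbol\xi$, and set $\tau=t^L\ge\rho$.

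The *order* of the knot $\xi_i$ is the least $m\le j$ with $|G^{(m)}(\xi_i)|>t$. If there is no such $m$, the knot is *full*. By (5) and the choice of $t$, all derivatives below the order are at most $\tau$ in absolute value. At a full knot this holds for every $m\le j$.

There are boundedly many choices of $t$ and of the list of orders, so we may treat each choice separately. A tilde marks a second knot vector with the same choice, and $Q=\tilde P-P=G-\tilde G$.

*Case 1: at most one knot is full.* Divide the knot vectors into $Ct^{-3(j+2)}$ cubes of side $t^3$, and take two vectors in the same cube. Let $\xi_i$ have order $m$. Between $\xi_i$ and $\tilde\xi_i$, the function $G^{(m)}$ keeps its sign and $|G^{(m)}|\ge t/2$. Also $|G^{(m-1)}(\xi_i)|\le\tau$ and $|G^{(m-1)}(\tilde\xi_i)|\le\tau+\|Q\|$. Hence

$$|\tilde\xi_i-\xi_i|\le\min\{t^3,\ 2(2\tau+\|Q\|)/t\}.$$

Taylor's formula and (5) give

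$$|Q(\tilde\xi_i)|\preceq\tau+|\tilde\xi_i-\xi_i|^2\preceq\tau+t^2\|Q\|.$$

This holds at $j+1$ points that are $\delta$-separated. Lagrange interpolation gives $\|Q\|\preceq\tau+t^2\|Q\|$, and therefore $\|Q\|\preceq\tau$. Each cube thus contributes one ball, and the radii sum to $\preceq t^{L-3(j+2)}\le t$.

*Case 2: two knots $x,x'$ are full.* Let $T_y$ be the Taylor polynomial of $F$ of degree $j$ at $y$. Then $\|P-T_x\|+\|P-T_{x'}\|\le C\tau$. Since $W\in\mathcal H$, for all $y,z\in\mathcal X$ and $m\le j$,

$$|(T_y-T_z)^{(m)}(y)|\le|y-z|^{j-m+1/2},\qquad\|T_y-T_z\|\le C|y-z|^{1/2}.\tag{6}$$

Put $r=\tau^{1/5}$ and tile the space of polynomial coefficients by cubes of side $r$. Let $C_1$ be a large constant. Call a cube *heavy* if the set of $y\in\mathcal X$ with $T_y$ within $C_1r$ of the cube has measure at least $r^{3/4}$, and *light* otherwise. Each $y$ counts for boundedly many cubes, so there are at most $Cr^{-3/4}$ heavy cubes. They are covered by balls whose radii sum to at most $Cr^{1/4}$.

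Now let $P$ lie in a light cube. Fix two partitions of $\mathcal X$ into equal intervals, with lengths of order $r^3$ and $r^2$. Record the interval $I\ni x$ of the first partition and the interval $I'\ni x'$ of the second.

By (6), $I$ determines the cube of $P$ up to boundedly many choices. Every $y\in I'$ has $T_y$ within $C_1r$ of that cube, so a light cube allows at most $Cr^{3/4-2}$ choices of $I'$. Hence at most $Cr^{-3-5/4}$ pairs $(I,I')$ occur.

If two knot vectors give the same pair, then (6) and $j\ge2$ yield

$$|Q^{(m)}(x)|\le Cr^{9/2}\quad(0\le m\le j-1),\qquad|Q(x')|\le Cr^5.$$

These $j+1$ Hermite data determine $Q$, and $|x-x'|\ge\delta$, so $\|Q\|\preceq r^{9/2}$. Each pair contributes one ball, and the radii sum to $\preceq r^{9/2-17/4}=r^{1/4}\le t^{1/2}$.

In both cases the radii can be taken to be at least $\tau\ge\rho$. Since $t\le\rho^{L^{-q}}$, claim (C) holds with $c_1=L^{-q}/3$.

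**Step 3: the range of $W$.** Put $t_1=h^{1/2}$ and $t_m=t_{m-1}^{c_1/6}$ for $m=2,\dots,k$. Call a knot $x$ of a vector of degree $j$ *flat* if $|G^{(m)}(x)|\le t_m$ for $m=1,\dots,j$. The inequality for $m=1$ always holds, by (5).

Consider the knots of degree $j$ at which the first failure occurs at $m\ge2$. Apply (C) with $\rho=t_{m-1}$, so that the radii sum to at most $t_m^6$. Suppose that the polynomial of such a knot lies in the ball with centre $P_*$ and radius $r$, and put $G_*=F-P_*$. Every $y\in\mathcal X$ within $h$ of the knot satisfies

$$|G_*^{(m-1)}(y)|\le3r,\qquad|G_*^{(m)}(y)|\ge t_m/2.\tag{7}$$

Divide $\mathcal X$ into $Ct_m^{-3}$ intervals of length at most $t_m^3$. On an interval containing a solution of (7), the function $G_*^{(m)}$ keeps its sign and $|G_*^{(m)}|\ge t_m/4$. The solutions in that interval therefore have measure at most $24r/t_m$. Sum over intervals, balls, $m$ and $j$. It follows that the points within $h$ of a knot that is not flat have measure at most $Ct_k^2$.

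Every point of $[0,1]$ is within $h$ of some knot. Hence every $y\in[0,1]$ is within $Ct_k^2$ of a flat knot $x$. If that knot has degree $j$ and polynomial $P$, then $P^{(j)}$ is a constant and

$$|W(y)-P^{(j)}|\le|y-x|^{1/2}+|G^{(j)}(x)|\le Ct_k.$$

Apply (C) once more, with $\rho=t_k$. It shows that the range of $W$ has measure at most $Ct_k^{c_1}$. The range is an interval containing 0, and $t_k$ is a power of $h$ whose exponent depends only on $k$. This proves the theorem. ∎

### A.2 Preliminary lemmas

After subtracting $\beta_0$ and rescaling, we may assume that $\beta_0=0$ and $\sigma_0=1$. Let $\eta_0\in\mathcal F_k$, and put

$$N=n^{1/(2s+1)},\qquad\kappa'=\frac{\kappa+1}{s-2},\qquad h=N^{-(s-2)/(100\kappa')}.$$

Then $\sqrt n\ge N^{2.5}$ and $h^{-1}\le h^{-\kappa}\le N^{0.01}$. From now on $A\preceq B$ means $A\le n^{o(1)}B$. We call an event *likely* if its posterior probability tends to one in $P_0$-probability. Define

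$$T=\sum_{j,l}\big(1+\beta_{j,l}^2+V_j(\boldsymbol\xi_{j,l})\big),\qquad W_\eta=\sqrt n\,(H_Y-H_\eta),$$

and extend $W_\eta$ to $\mathcal X$ by constants.

**Lemma 4.** *For a sufficiently large $C$, the following event is likely:*

$$T\le CN\log n,\qquad\|\eta-\eta_0\|_n\le CN^{-s}\log n,\qquad|\sigma-1|\le n^{-1/4}.\tag{8}$$

**Proof.** Away from its breakpoints, $\eta_0$ is the sum of a function $g\in C^s[0,1]$ and finitely many truncated powers $(x-t)_+^j$ with $j\le2$. There is a $C^1$ quadratic spline with $\lceil N\rceil$ equally spaced knots and bounded second derivative that is uniformly within $CN^{-s}$ of $g$ (Schumaker, 2007, Section 6.4). On $[0,1]$ this spline is a combination of $O(N)$ functions $(x-t)_+^2$ with bounded coefficients. Its polynomial part is supplied by $t=-3/4,-1/2,-1/4$.

On $[0,1]$, each $(x-t)_+^j$ is a bounded multiple of a B-spline with first knot $t$ and with its other knots at fixed points of $(1,2)$. A breakpoint that is also a design point needs at most one more atom of degree 0.

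Perturbing all parameters by at most $n^{-2}$ preserves the order of the error, provided that knots of degree 0 stay between the same design points. The counts $J_j$ are negative binomial, so

$$\Pi\big(\|\eta-\eta_0\|_n\le CN^{-s},\ |\sigma-1|\le1/n\big)\ge e^{-CN\log n}.$$

Let $\mathcal L$ be the likelihood ratio with respect to $P_0$. Its logarithm, averaged over this set, is at least $-CN-O_{P_0}(\sqrt N)$. By Jensen's inequality, with probability tending to one,

$$\int\mathcal L\,d\Pi\ge e^{-CN\log n}.\tag{9}$$

The counts have geometric tails, and $\beta^2+V_j(\boldsymbol\xi)$ has an exponential moment. Hence $\Pi(T>x)\le Ce^{-cx}$. Since $E_0\int_A\mathcal L\,d\Pi=\Pi(A)$ for every set $A$, the first bound in (8) follows from (9).

On that event, $\eta$ is a piecewise polynomial with at most $CN\log n$ pieces. The vector $u=(\eta(x_i)-\eta_0(x_i))_i$ therefore lies in one of $e^{CN\log^2n}$ fixed subspaces of dimension at most $CN\log n$. Write $|\cdot|$ for the Euclidean norm. A union bound on chi-squared tails gives, with probability tending to one,

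$$|\langle\epsilon,u\rangle|\le C\sqrt N\log n\,|u|\quad\text{for all such }u.$$

With $\psi(z)=z-1-\log z$ and $D=|\epsilon-u|^2$, we have

$$\log\mathcal L=\frac n2\left\{\psi\Big(\frac{|\epsilon|^2}{n}\Big)-\log\frac{D}{|\epsilon|^2}-\psi\Big(\frac{D}{n\sigma^2}\Big)\right\}.$$

The first term contributes $O_{P_0}(1)$. If $|u|^2\ge C'N\log^2n$ with $C'$ large, then $D\ge|\epsilon|^2+|u|^2/2$, and so $\log\mathcal L\le-N\log^2n$. Otherwise $D/n=1+O_{P_0}(n^{-1/2})$, and then $|\sigma-1|>n^{-1/4}$ implies $\log\mathcal L\le-c\sqrt n$. Comparison with (9) completes the proof. ∎

By (R), on the event (8) every atom of degree at least two has gap at least $n^{-o(1)}$.

The next lemma compares a configuration with the same configuration plus one atom, as in the Mecke formula for Poisson processes.

**Lemma 5.** *The event $W_\eta\in(20\log n)\mathcal H$ is likely.*

**Proof.** The prior probabilities of $J_0$ satisfy $\Pi(J_0=J)\le C\,\Pi(J_0=J+1)$ for all $J\ge0$. Let $\pi$ be the prior law of one atom of degree 0. Appending such an atom gives

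$$E\left[\int\frac{\mathcal L(\eta+\beta B_0(\cdot;\boldsymbol\xi),\sigma)}{\mathcal L(\eta,\sigma)}\,\pi(d\beta,d\boldsymbol\xi)\,\Big|\,Y\right]\le C.$$

Fix a block of $m$ consecutive design points, and let $Z=m^{-1/2}\sum_{\rm block}(Y_i-\eta(x_i))$. For either sign, the atom covers exactly this block and has $\pm\beta\in[m^{-1/2},2m^{-1/2}]$ with $\pi$-probability at least $cn^{-5/2}$. When $\beta$ has the sign of $Z$, the ratio above is at least $\exp\{(|Z|-2)/\sigma^2\}$. Thus

$$E\big[e^{0.9|Z|}\,1\{|\sigma-1|\le n^{-1/4}\}\mid Y\big]\le Cn^{5/2}.$$

There are at most $n^2$ blocks, so it is likely that $|Z|\le6\log n$ for all of them. This is the Hölder bound at the grid points. Linear interpolation at most triples the constant. ∎

Call an atom *strong* if its degree is at least two and $|\beta|\ge N^{-1.1}$.

**Lemma 6.** *On the event (8), every interval of length $h$ in $[0,1]$ contains a knot of a strong atom.*

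**Proof.** Suppose that some interval does not. It contains an interval $I$ of length $ch$ inside one piece of $\eta_0$. On $I$ write $\eta=P+w+\ell$, where:

- $P$ is the sum of the strong atoms, and is a polynomial of degree at most $k$;
- $w$ is the sum of the other atoms of degree at least two, so that $w\in C^1$ and $|w''|\preceq N^{-0.1}$;
- $\ell$ is piecewise linear with $K\preceq N$ pieces.

Let $D=\sup_I|\eta_0''-P''|$. On $I$ the function $\eta_0-P$ is within $D$ of an affine function, so condition (b) gives $D\ge ch^\kappa$.

By Markov's inequality for polynomials, $P''$ has Lipschitz constant at most $C(D+1)/h\le CDh^{-\kappa-1}$ on $I$. Together with condition (a), this gives an interval $I'\subset I$ of length $ch^{\kappa'}$ on which $|\eta_0''-P''|\ge D/2$. Since $N^{-0.1}$ is polynomially smaller than $h^\kappa$, the function $u=\eta_0-\eta$ has $u''$ of constant sign and $|u''|\ge ch^\kappa$ on each piece of $\ell$ in $I'$.

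The pieces of length at least $\lambda=|I'|/(2K)$ cover half of $I'$, and $n\lambda\to\infty$. On such a piece, take second differences along the design, with a step of about a quarter of its length. They show that the mean of $u(x_i)^2$ over the piece is at least $c(h^\kappa\lambda^2)^2$. Therefore

$$\|u\|_n\ge c\,h^\kappa\lambda^2|I'|^{1/2}\ge n^{-o(1)}h^{4\kappa'}N^{-2}=n^{-o(1)}N^{-2-(s-2)/25}.$$

This contradicts (8), because $s>2$. ∎

For $f$ of bounded variation put $\|f\|_*=\sup_{W\in\mathcal H}\int f\,dW$. The indefinite integrals of the unit ball of $L_2[0,1]$ belong to $\mathcal H$, so $\|f\|_2\le\|f\|_*$.

**Lemma 7.** *Let $\Xi$ be a finite family as in Theorem 3, with tangent functions $v_1,\dots,v_p$. For every $\gamma$ of bounded variation there is $z\in\mathbb R^p$ with*

$$\|z\|_1\le\|\gamma\|_{BV}/h,\qquad\Big\|\gamma-\sum_iz_iv_i\Big\|_*\le h^{c_0}\|\gamma\|_{BV}.$$

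**Proof.** We may assume $\|\gamma\|_{BV}=1$. For $W\in\mathcal H$, integration by parts gives $|\int\gamma\,dW|\le\|W\|_\infty\le1$. We claim that

$$\int\gamma\,dW-h^{-1}\max_i\Big|\int v_i\,dW\Big|\le h^{c_0}.$$

If the maximum exceeds $h$, the left side is negative. Otherwise Theorem 3 applies.

The left side is the minimum of $\int(\gamma-\sum_i z_iv_i)\,dW$ over $\|z\|_1\le1/h$. This expression is continuous and affine in each of $z$ and $W$. The set $\mathcal H$ is convex, and it is compact in the uniform norm. The minimax theorem gives the result. ∎

### A.3 Proof of Theorem 1

We compute the posterior Laplace transform by a change of variables, following the general method of Castillo and Rousseau (2015). Here the change of variables moves knots, and its direction depends on the current atoms. To make it a translation, we choose the direction from a noisy copy of those atoms.

**Step 1: the noisy copy.** Let $\theta$ list the coefficients and knots of the atoms of degree at least two. Put $\varrho=N^{-1.3}$ and $\tilde\theta=\theta+\varrho U$, where $U$ has independent standard Laplace coordinates. Let $\mathbb P$ and $\mathbb E$ refer to the joint law of all parameters and $\tilde\theta$, given $Y$.

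Call $\tilde\theta$ *admissible* if the following two conditions hold.

- Its knots form valid knot vectors, and its atoms contribute at most $N\log^2n$ to $T$.
- Every point of $[0,1]$ is within $2h$ of a knot of one of its atoms with $|\tilde\beta|\ge N^{-1.1}/2$.

For $m=1,2$, let $A_m$ be the event that $\tilde\theta$ is admissible and

$$\|\theta-\tilde\theta\|_\infty\le m\varrho\log n,\qquad W_\eta\in(20m\log n)\mathcal H,\qquad|\sigma-1|\le n^{-1/4}.$$

By (R), if $V_j(\boldsymbol\xi)\preceq N$, then moving the knots by $\preceq\varrho$ changes $1+V_j$ by a factor $1+o(1)$. In that neighbourhood the gap is at least $n^{-o(1)}$, and $V_j$ has Lipschitz constant $\preceq N^{1.25}$.

Each coordinate of $U$ exceeds $\log n$ in absolute value with probability $1/n$, and on (8) there are $\preceq N$ coordinates. Lemmas 4–6 therefore show that $\mathbb P(A_1)\to1$ in $P_0$-probability. It is enough to prove convergence along an arbitrary sequence of data for which $\mathbb P(A_1)\to1$.

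We will show that

$$\mathbb E\Big[\exp\Big(\int\gamma\,dW_\eta\Big)1_{A_2}\Big]=\exp(\|\gamma\|_2^2/2)+o(1),\tag{10}$$

uniformly over $\gamma$ with $\|\gamma\|_{BV}\le\log^3n$ and $\|\gamma\|_2$ bounded.

**Step 2: the translation.** For admissible $\tilde\theta$, apply Lemma 7, with $2h$ in place of $h$, to its atoms with $|\tilde\beta|\ge N^{-1.1}/2$. We obtain a function

$$v=\sum_{\rm atoms}\Big\{z_0B_j(\cdot;\tilde{\boldsymbol\xi})+\sum_{i=1}^{j+2}z_i\,\partial_iB_j(\cdot;\tilde{\boldsymbol\xi})\Big\},$$

in which each atom has its own coefficients, such that

$$\|z\|_1\preceq N^{0.01},\qquad\|\gamma-v\|_*\preceq h^{c_0}.$$

The choice can be made measurable by doubling the bounds of Lemma 7 and taking the first rational $z$ that satisfies them.

Let $d=d(\tilde\theta)$ move the coefficient of each of these atoms by $z_0/\sqrt n$, and its $i$th knot by $z_i/(\tilde\beta\sqrt n)$. Put $d=0$ if $\tilde\theta$ is not admissible. Then

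$$\|d\|_1\preceq N^{0.01+1.1-2.5}=N^{-1.39}.\tag{11}$$

Work on $A_2$, and put $u_\pm=\sqrt n(\eta_{\theta\pm d}-\eta_\theta)$. Along the segment from $\theta-d$ to $\theta+d$, each moved atom satisfies

$$\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_\infty\preceq N^{-1.3},\qquad|\beta/\tilde\beta-1|\preceq N^{-0.2}.$$

Integrate the derivative of $\eta$ along the segment and use the Lipschitz bounds of Section 2.1. This gives

$$\|u_\pm\mp v\|_{BV}\preceq N^{-0.2}\|z\|_1\preceq N^{-0.19}.\tag{12}$$

The function $v$ has supremum norm and Lipschitz constant $\preceq N^{0.01}$, and $\|v-\gamma\|_2\to0$. Hence $\|u_\pm\|_n^2=\|\gamma\|_2^2+o(1)$.

**Step 3: the density ratio.** Let

$$Z(f)=\sum_if(x_i)\{W_\eta(x_i)-W_\eta(x_{i-1})\},\qquad x_0=0.$$

Replacing $\theta$ by $\theta+d$ changes the log likelihood by $\{Z(u_+)-\|u_+\|_n^2/2\}/\sigma^2$. On $A_2$ we have

$$\begin{aligned}
|Z(u_+-v)|&\le\|u_+-v\|_{BV}\,\|W_\eta\|_\infty=o(1),\\
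\Big|Z(v)-\int v\,dW_\eta\Big|&\le\operatorname{Lip}(v)\,n^{-1/2}\cdot40\log n=o(1),\\
\Big|\int(v-\gamma)\,dW_\eta\Big|&\le40\log n\,\|v-\gamma\|_*=o(1).
\end{aligned}$$

Also $|\int\gamma\,dW_\eta|\le40\log^4n$, so the factor $\sigma^{-2}$ can be replaced by 1 with an error $o(1)$.

By (11), the remaining factors of the joint density change negligibly:

- the log density of the knots changes by $\preceq N^{1.25}\|d\|_1=o(1)$;
- the log density of the coefficients changes by $\preceq N^{1/2}\|d\|_1=o(1)$;
- the log density of $\tilde\theta$ given $\theta$ changes by at most $\|d\|_1/\varrho=o(1)$.

Let $\Lambda$ be the ratio of the joint densities at $(\theta+d,\tilde\theta)$ and $(\theta,\tilde\theta)$, with the counts and all other parameters held fixed. We have shown that, uniformly on $A_2$,

$$\log\Lambda=\int\gamma\,dW_\eta-\|\gamma\|_2^2/2+o(1).$$

For fixed $\tilde\theta$, the map $\theta\mapsto\theta+d$ is a translation. The joint density is positive on $A_2$, so

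$$\mathbb E[\Lambda1_{A_2}]=\mathbb P\big((\theta-d,\tilde\theta)\in A_2\big).$$

By the Cauchy–Schwarz inequality, subtracting $d$ changes the Hölder constant of $W_\eta$ by at most $\|u_-\|_n=O(1)$. Together with (11), this shows that the event on the right contains $A_1$. Its probability therefore tends to one, and (10) follows.

**Step 4: convergence of the process.** The event $A_2$ does not depend on $\gamma$. Taking step functions in (10) shows that, under $\mathbb P(\cdot\mid A_2)$, the finite-dimensional distributions of $W_\eta$ converge to those of Brownian motion. Taking $\gamma=\pm(y-x)^{-1/2}1_{(x,y]}$ gives

$$\mathbb E\big[|W_\eta(y)-W_\eta(x)|^4\mid A_2\big]\le C(y-x)^2\qquad\text{whenever }y-x\ge\log^{-4}n.$$

Interpolate $W_\eta$ linearly on a uniform grid with mesh between $\log^{-4}n$ and $2\log^{-4}n$. By Kolmogorov's criterion, the interpolants are tight in $C[0,1]$. On $A_2$, the Hölder bound shows that they differ from $W_\eta$ by at most $C/\log n$. Since $\mathbb P(A_2)\to1$ and Brownian motion is symmetric, the BvM property holds.

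**Step 5: coverage.** By summation by parts, the functionals $w\mapsto\sum_i\gamma(x_i)\{w(x_i)-w(x_{i-1})\}$ have norm at most $\|\gamma\|_{BV}$ on $C[0,1]$. Moreover $\|\gamma\|_n\to\|\gamma\|_2$. So the posterior law of $Z(\gamma)$ converges to $\mathcal N(0,\|\gamma\|_2^2)$, which gives the endpoints in (i). The coverage follows because $n^{-1/2}\sum_i\gamma(x_i)\epsilon_i\sim\mathcal N(0,\|\gamma\|_n^2)$.

For (ii), the quantiles of $\mathcal N(0,t)$ at levels near $1/2$ are near zero, uniformly in $t\in[0,1]$. The BvM property therefore gives $\sqrt n\|\widehat H-H_Y\|_\infty\to0$ in probability. It follows that $\sqrt nR_n$ converges to the $1-\alpha$ quantile of the supremum norm of Brownian motion. By Donsker's theorem, $\sqrt n(H_Y-H_{\eta_0})$ converges to Brownian motion under $P_0$. This proves (ii). ∎

### A.4 Proof of Theorem 2

Let $\eta_0$ be a polynomial of degree at most $k$. On $[0,1]$ it is a combination of $k+1$ B-splines of degree $k$ whose knots all lie outside $[0,1]$. The proof of Lemma 4 therefore applies with $N$ replaced by 1 and with approximation error $n^{-1/2}$. It gives $\int\mathcal L\,d\Pi\ge n^{-C_2}$ with probability tending to one, for some constant $C_2$. It also shows that the event

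$$\sum_jJ_j\le C\log n,\qquad\|\eta-\eta_0\|_n\le Cn^{-1/2}\log n\tag{13}$$

is likely.

Put $\lambda=n^{-1/(2k+4)}$. Call an atom *special* if $|\beta|\le\lambda$, or if one of its knots is within $\lambda$ of another knot of any atom, including itself.

On (13), every atom with a knot in $[1/4,3/4]$ is special. To see this, suppose that no other knot is within $\lambda$ of such a knot, and let the atom have degree $j$. Then $\eta-\eta_0$ is a polynomial on an interval of length $\lambda$ on each side. By (2), its $j$th derivative jumps by at least $c|\beta|$ at the knot, and this is immediate for $j=0$. Equivalence of norms on polynomials gives $\|\eta-\eta_0\|_n\ge c|\beta|\lambda^{k+1/2}$. With (13), this forces $|\beta|\le\lambda$.

Next we bound the number of special atoms under the prior. Given counts that satisfy (13), reveal the atoms one at a time. Mark an atom if it is special within the collection revealed so far. The knot densities are bounded, so each atom is marked with conditional probability at most $C\lambda\log n$. The probability of at least $p$ marks is thus at most $(C\lambda\log^2n)^p$. For a large constant $p$ this is below $n^{-C_2-1}$, so it is likely that there are fewer than $p$ marks.

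The knots of unmarked atoms are more than $\lambda$ apart. Hence every unmarked special atom has a knot within $\lambda$ of a knot of a marked atom, and each knot of a marked atom accounts for at most two such atoms. Consequently there is a constant $D$ such that it is likely that $[1/4,3/4]$ contains at most $D$ knots.

Choose $D+1$ disjoint intervals in $[1/4,3/4]$. In the $l$th interval, let $\gamma_l$ take the values $(-1)^m\binom{k+1}{m}$, $m=0,\dots,k+1$, on $k+2$ consecutive blocks of $\lfloor cn\rfloor$ design points. Let it vanish elsewhere. Then $\sum_i\gamma_l(x_i)P(x_i)=0$ for every polynomial $P$ of degree at most $k$.

It is likely that one of these intervals contains no knot. So it is likely that

$$\sum_i\gamma_l(x_i)\eta(x_i)=0\quad\text{for some }l\le D+1.$$

The norms $\|\gamma_l\|_{BV}$ are bounded, and the norms $\|\gamma_l\|_n$ are bounded away from zero. If the BvM property held, then as in Step 5 each of these sums, centred and divided by $\sqrt n$, would be asymptotically normal with positive variance. The displayed event would then have posterior probability tending to zero, which is a contradiction.

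The second assertion follows from Theorem 1, because every other real-analytic function on $[0,1]$ belongs to $\mathcal F_k$. ∎
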